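# The Stability and Convergence Frontier of Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Jin and Yu (2018) related the convergence rate of gradient methods to their uniform stability, and asked for a precise counterpart for boosting. Consider a weak learner with edge $\gamma$ whose predictions move by at most $\lambda/m$ when one of $m$ examples is replaced, and let $\kappa=\lambda/\gamma$. We determine the best uniform stability that any boosting algorithm can guarantee at training error $\varepsilon$ on $n$ examples. When $\lambda\le 1/(\gamma\log(1/\gamma))$, it is
$$\Theta\left(\min\left\{1,\ \frac{\kappa^2\log(1/\varepsilon)}{\varepsilon n}\right\}\right).$$
For larger $\lambda$, the factor $\kappa^2$ becomes $\lambda/\gamma^3$, up to one factor of $\log(1/\gamma)$. The lower bound allows randomization, any number of calls to the weak learner, and any way of combining the answers.

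The upper bound is attained by an extragradient method with resampling. Its stability grows linearly in the number of rounds, and it needs $O(\min\{\kappa,\gamma^{-2}\}\log(1/\varepsilon))$ rounds. A stable weak learner can thus be boosted quadratically faster than the classical optimal rate, and we give a nearly matching lower bound on rounds. Finally, we show that AdaBoost can need exponentially many examples with a weak learner of the same kind, whatever its learning rate and stopping time.

## 1 Introduction

The test error of an iterative learning algorithm is the sum of its training error and its generalization error. A convergence analysis bounds the first term, and uniform stability bounds the second (Bousquet and Elisseeff, 2002). Chen et al. (2018) observed that the two bounds cannot both be small, because their sum is at least the minimax risk. They worked out the consequences for gradient methods. They closed by asking how stable boosting is with different weak learners, and what its precise trade-off is.

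The convergence of boosting is well understood for unrestricted weak learners. With edge $\gamma$, a majority vote reaches training error $\varepsilon$ after $\Theta(\gamma^{-2}\log(1/\varepsilon))$ rounds, and this is optimal (Freund, 1995).

Much less is known about stability. Kutin and Niyogi (2001) showed that AdaBoost inherits a form of stability from its weak learner, but their bound grows at least exponentially with the number of rounds. The obstacle is feedback. Replacing one example changes the first hypothesis, which changes the weight of every example, which changes the second hypothesis by more. Unlike a gradient step on a smooth convex loss, a boosting step can expand distances.

Three questions follow. Does the exponential growth really occur? How much stability must any booster give up to reach a given training error? Does the stability of the weak learner affect how fast it can be boosted?

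This paper answers all three. The answers involve two numbers,
$$\kappa=\frac{\lambda}{\gamma}\qquad\text{and}\qquad \tau=\min\{\kappa,\gamma^{-2}\},$$
where $\lambda$ is the stability constant of the weak learner. Up to the logarithmic factors specified below, the optimal number of rounds is $\tau\log(1/\varepsilon)$, and the optimal stability is
$$\frac{\kappa}{\varepsilon n}\times\tau\log\frac1\varepsilon .$$
The first factor is attained by a learner that knows the concept class. The second is the number of rounds. Boosting therefore pays for each necessary round, and making additional calls does not reduce this cost. One algorithm achieves both bounds. AdaBoost is far from them: its test error can stay near $1/2$ until $n$ is exponential in $\tau$.

The main technical step is the lower bound on stability. It does not follow from the minimax argument of Chen et al., which cannot see the second factor. We hide the labels behind antisymmetric noise. Antisymmetry makes the noise cancel from the edge under every weighting of the data, while the noise still masks the label of an unseen point.

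### 1.1 Related work

**Stability of optimization methods.** Hardt et al. (2016) proved that the stability of stochastic gradient descent on smooth convex losses grows linearly in time. Attia and Koren (2021) showed that Nesterov's method can be exponentially unstable, refuting a conjecture of Chen et al. (2018). They later gave a stable, nearly accelerated method (Attia and Koren, 2022). Our example for AdaBoost combines their idea of amplifying a small perturbation with the use of codes and of iterates that record the sample (Feldman, 2016; Amir et al., 2021).

**Stability of boosting.** The closest work is that of Kutin and Niyogi (2001, 2002), whose definition of a stable weak learner we adopt. See also Gao and Zhou (2010). Boosting has also been made to preserve differential privacy and replicability (Dwork et al., 2010; Bun et al., 2020; Impagliazzo et al., 2022). Those properties compose across rounds, which uniform stability does not. Dagan and Feldman (2020) study stable learning of a known class of finite VC dimension.

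Our algorithm uses capped weights (Servedio, 2003; Barak et al., 2009), whose low sensitivity was exploited by Bun et al. (2020). It also uses resampling (Freund, 1995; Friedman, 2002). These tools alone would give our upper bound with $\gamma^{-2}$ in place of $\tau$. The improvement comes from an extragradient step (Nemirovski, 2004; Nesterov, 2007; Juditsky et al., 2011).

**Complexity of boosting.** Alon et al. (2021) go below $\gamma^{-2}$ rounds when the weak hypotheses have bounded VC dimension, using rules more complex than a vote. We use a plain vote and no capacity assumption. Larsen and Ritzert (2022) determine the sample complexity of weak-to-strong learning in terms of that VC dimension. Blanc et al. (2024) prove a $\gamma^{-2}$ sample overhead for smooth boosting, and contrast it with the $\gamma^{-1}$ overhead given by VC theory. Our lower bound on rounds makes the list-scanning weak learner of Karbasi and Larsen (2024) stable.

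### 1.2 Organization of the paper

Section 2 defines the model. Section 3 states the trade-off and compares it with the statistical limit. Section 4 treats the optimal algorithm, the lower bound on convergence, and AdaBoost. Section 5 discusses early stopping and what remains open. The proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be a finite set of arbitrary size, and let $\mathcal Z=\mathcal X\times\{\pm1\}$. We write $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$ and $\langle p,g\rangle=\sum_x p(x)g(x)$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants only.

### 2.1 Stable weak learners

**Definition 1.** A *weak learner* $W$ maps each distribution $p$ on $\mathcal Z$ to a function $W(p):\mathcal X\to[-1,1]$. It is *$\lambda$-stable* if
$$\|W(p)-W(q)\|_\infty\le\lambda\, d_{\rm TV}(p,q)\quad\text{for all }p,q.$$
It has *edge $\gamma$* for a labeling $c:\mathcal X\to\{\pm1\}$ if $\mathbb E_{(x,y)\sim p}[y\,W(p)(x)]\ge\gamma$ for every $p$ supported on the graph of $c$.

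On empirical distributions, $\lambda$-stability says exactly that replacing one of $m$ examples moves every prediction by at most $\lambda/m$, for every $m$. For example, the kernel rule $W(p)=\mathbb E_p[y\,k(x,\cdot)]$ with $|k|\le1$ is $2$-stable, and its edge is at least the squared margin of $c$. Any rule that uses $m_0$ independent draws from $p$ becomes $2m_0$-stable once it is averaged over the draws.

Throughout, $0<\gamma<1$ and $\kappa\ge1$. Besides $\tau$, we use
$$\tau'=\min\left\{\kappa,\ \frac{1}{\gamma^2\log(1/\gamma)}\right\}.$$

### 2.2 Boosting algorithms and risk decomposition

**Definition 2.** A *booster* receives $\mathcal X$, $\lambda$, $\gamma$ and a sample $S=((x_i,y_i))_{i\le n}$. It makes finitely many adaptive calls to $W$ on distributions supported on $\{x_1,\dots,x_n\}\times\{\pm1\}$. Each call returns the whole function $W(p)$. The booster then outputs a classifier on $\mathcal X$. All of its decisions may be randomized, and are assumed measurable.

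This covers reweighting, resampling and relabeling of the training examples. The output need not be a vote.

Let $e(S;x)$ be the probability, over the booster's randomness, that its output differs from $c(x)$ at $x$. The worst-case optimization error and uniform stability are
$$\mathcal E_{\rm opt}=\sup\ \frac1n\sum_{i=1}^n e(S;x_i),\qquad \mathcal E_{\rm stab}=\sup\ |e(S;x)-e(S';x)|.$$
The suprema range over all $\mathcal X$, all $c$, all $\lambda$-stable $W$ with edge $\gamma$ for $c$, all $x\in\mathcal X$, and all samples $S,S'$ of size $n$ that are labeled by $c$ and differ in one example.

For an i.i.d. sample, exchanging a training point with a test point gives the usual decomposition
$$\mathbb E[\text{test error}]\le \mathcal E_{\rm opt}+\mathcal E_{\rm stab}.\tag{1}$$

## 3 Trade-off between stability and convergence of boosting

We study the best stability that is compatible with a given training error,
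$$\Gamma(n,\varepsilon)=\inf\{\mathcal E_{\rm stab}:\ \text{the booster has }\mathcal E_{\rm opt}\le\varepsilon\}.$$
This definition places no limit on the number of calls.

### 3.1 The frontier

**Theorem 3.** *There is a universal constant $C$ such that, whenever $n\ge2$ and $\gamma,1/\kappa,\varepsilon\in(0,1/C]$,*
$$\frac1C\min\left\{1,\frac{\kappa\tau'\log(1/\varepsilon)}{\varepsilon n}\right\}\le\Gamma(n,\varepsilon)\le C\min\left\{1,\frac{\kappa\tau\log(1/\varepsilon)}{\varepsilon n}\right\}.$$

If $\lambda\le1/(\gamma\log(1/\gamma))$, then $\tau'=\tau=\kappa$, and the bounds match up to constants in all four parameters. In every case, $\tau/\tau'\le\log(1/\gamma)$. The frontier changes form near $\lambda=1/\gamma$, where the leading factor passes from $\lambda^2/\gamma^2$ to $\lambda/\gamma^3$. The proof is in Appendix A.1.

As in Chen et al. (2018), a stability guarantee now limits convergence. Here the conclusion holds at each fixed sample size.

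**Corollary 4.** *Let $n\ge2$ and $\gamma,1/\kappa\le1/C$. Suppose that a booster has $\mathcal E_{\rm stab}\le s/n$, where $2\kappa\tau'\le s<n/C$. Then, however long it runs,*
$$\mathcal E_{\rm opt}\gtrsim\frac{\kappa\tau'}{s}\log\frac{s}{\kappa\tau'}.$$

### 3.2 Comparison with the statistical limit

The next result shows that the factor $\tau\log(1/\varepsilon)$ is a cost of boosting, and not of the learning problem.

**Proposition 5.** *Let $W$ be $\lambda$-stable, and let $\mathcal C_W$ be the class of labelings for which it has edge $\gamma$. Then $\mathcal C_W$ has VC dimension at most $\kappa/2$. A learner that knows $\mathcal C_W$ can achieve training error $\varepsilon$ with uniform stability $\kappa/(2\varepsilon n)$.*

An argument that applies to every learner of $\mathcal C_W$, such as a minimax bound, therefore cannot prove Theorem 3. Corollary 4 and Proposition 5 are proved in Appendices A.2 and A.3.

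## 4 Stability of boosting algorithms and convergence lower bounds

Table 1 summarizes the results.

| Method | Calls to reach training error $\varepsilon$ | Uniform stability |
|---|---|---|
| AdaBoost | $O(\gamma^{-2}\log\frac1\varepsilon)$ (known) | $\Omega(1)$ for $n$ up to $e^{\tau/C}$ |
| Extragradient boosting | $O(\tau\log\frac1\varepsilon)$ | $O\big(\frac{\kappa\tau\log(1/\varepsilon)}{\varepsilon n}\big)$ |
| Any booster with $\mathcal E_{\rm stab}\le\frac14$ | $\Omega\big(\min\{\frac{\kappa}{\log\kappa},\gamma^{-2}\}\log\frac1\varepsilon\big)$ | $\Omega\big(\frac{\kappa\tau'\log(1/\varepsilon)}{\varepsilon n}\big)$ |

*Table 1: Boosting a $\lambda$-stable weak learner with edge $\gamma$. The lower bound on calls assumes $\varepsilon\ge e^{-\kappa}$.*

### 4.1 Extragradient boosting with resampling

Fix $\delta\in(0,1)$, and set
$$m=\lceil2\kappa\rceil,\qquad \eta=\tfrac1{64}\max\{1/\lambda,\gamma\}.$$
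For $u\in\mathbb R^n$, define the capped weights
$$p(u)_i=\min\left\{\frac1{\delta n},\ e^{\,b-u_i}\right\},\tag{2}$$
where $b$ is the unique number that makes them sum to one.

For a function $F:\mathcal X\to\mathbb R$, the procedure $\mathsf{Fit}(F)$ sets $u_i=y_iF(x_i)$, draws $m$ examples independently with probabilities $p(u)$, and applies $W$ to their empirical distribution. Starting from $F_0=0$, the algorithm iterates
$$\tilde h_t=\mathsf{Fit}(F_t),\qquad h_t=\mathsf{Fit}(F_t+\eta\tilde h_t),\qquad F_{t+1}=F_t+\eta h_t.$$
After $T$ rounds, which use $2T$ calls, it outputs $\operatorname{sign}F_T$.

**Theorem 6.** *For all $n,T\ge1$, this algorithm satisfies*
$$\mathcal E_{\rm opt}\le\delta+\exp\left(-\frac{T}{256\,\tau}\right),\qquad \mathcal E_{\rm stab}\le\frac{6\kappa T}{\delta n}.$$

For $\lambda=O(1)$, the algorithm needs $O(\gamma^{-1}\log(1/\varepsilon))$ rounds. The proof, in Appendix B.1, uses the stability of $W$ three times. It transfers the edge from the small resample to the weighted sample. It bounds the variance caused by resampling. It also makes $\tilde h_t$ a good forecast of $h_t$, which permits steps of order $1/\lambda$.

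### 4.2 A lower bound on the number of rounds

**Theorem 7.** *There is a universal constant $C$ with the following property. Let $\gamma,1/\kappa\le1/C$ and $e^{-\kappa}\le\varepsilon\le1/C$. If a booster makes at most $T$ calls, and has $\mathcal E_{\rm opt}\le\varepsilon$ and $\mathcal E_{\rm stab}\le1/4$, then*
$$T\ge\frac1C\min\left\{\frac{\kappa}{\log\kappa},\frac1{\gamma^2}\right\}\log\frac1\varepsilon.$$

Some hypothesis such as $\mathcal E_{\rm stab}\le1/4$ is needed, since Definition 2 lets a booster memorize its sample without making any call. Theorems 3, 6 and 7 together show that one algorithm is nearly the fastest and nearly the most stable at each training error. The proof is in Appendix B.2.

### 4.3 AdaBoost

AdaBoost (Freund and Schapire, 1997) with learning rate $\nu\in(0,1]$ calls $W$ on the exact weights $p_t(i)\propto e^{-y_iF_t(x_i)}$. If the answer $h_t$ has edge $r_t$ under $p_t$, it sets
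$$F_{t+1}=F_t+\nu\operatorname{artanh}(r_t)\,h_t.$$
The standard analysis bounds its training error by $e^{-\nu\gamma^2T/2}$.

**Theorem 8.** *There is a universal constant $C$ with the following property. Let $\gamma\le1/C$ and $C\le n\le e^{\tau/C}$. Then there are a distribution on a finite set, a labeling $c$, and a $\lambda$-stable weak learner with edge $\gamma$ for $c$, such that with probability at least $1-1/n$ over the sample, AdaBoost has test error at least $\frac12(1-n^{-2})$ for every $\nu\in(0,1]$ and every $T\ge1$.*

By (1), the uniform stability of AdaBoost is then at least $1/4$ once its training error bound falls below $1/8$. No bound of the form $\mathrm{poly}(T,\lambda,1/\gamma)/n$ can therefore hold for its stability or its generalization error. The proof is in Appendix B.3.

## 5 Discussions

### 5.1 Early stopping and resampling

Take $T=\lceil256\tau\log n\rceil$ and $\delta=\sqrt{\kappa T/n}$ in Theorem 6. Then (1) gives expected test error $O(\sqrt{\kappa\tau\log n/n})$, with no assumption on the complexity of the weak hypotheses. For $\lambda\le1/\gamma$, polynomially many examples in $\kappa$ thus suffice, while AdaBoost can need exponentially many.

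Early stopping does not close this gap, since Theorem 8 holds at every round. The protection comes from resampling. A small change in the weights usually leaves the resample unchanged, so there is nothing for later rounds to amplify.

### 5.2 What remains open

Two logarithmic gaps remain. One is the factor $\log(1/\gamma)$ in Theorem 3 for large $\lambda$. The other is the factor $\log\kappa$ in Theorem 7.

Our results concern classification under the weak learning assumption, with calls supported on the training inputs. The lower bounds do not cover procedures that also give the test point to $W$ with a guessed label. We do not know whether polynomially many such calls can attain the bound of Proposition 5. We also do not know whether a deterministic booster can attain the frontier with polynomially many calls.

## Appendix A. Proof of Main Results

Every weak learner that we construct depends on its input only through the marginal on $\mathcal X$. Taking marginals does not increase total variation, so it suffices to define these learners on distributions over $\mathcal X$.

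The lower bounds use noise with the symmetric density
$$f(a)=\tfrac32(1-|a|)_+^2 .$$

### A.1 Proof of Theorem 3

The upper bound is Theorem 6 with $\delta=\varepsilon/2$ and $T=\lceil256\tau\log(2/\varepsilon)\rceil$, together with $\mathcal E_{\rm stab}\le1$.

For the lower bound, consider a matrix $M$ whose symmetric part is a constant $\rho$. The margin vector $KMp$ then has edge exactly $K\rho$ under every $p$. For large $K$ it is not uniformly bounded, and clipping it can destroy the edge. The next lemma repairs this without using any further entries of $M$.

**Lemma 9.** *Let $K\ge1$ and $0<\theta\le1/8$ satisfy $\theta K\log(3K)\le1$, and put $\rho=\theta/K$. Let $c$ be a labeling of a set $\mathcal X$ that is partitioned into $J$ blocks. For $x,x'$ in a common block, let $M(x,x')\in[-2,2]$ satisfy*
$$M(x,x')+M(x',x)=2\rho,$$
*and put $B(x,x')=c(x)M(x,x')$. Then there is a map $G$ from distributions on $\mathcal X$ to $\mathbb R^{\mathcal X}$ with the following properties, where $C_1\ge1$ is universal.*

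1. *$\langle p,G(p)\rangle\ge\theta/2$ for every $p$.*
2. *$\|G(p)\|_\infty\le C_1$ and $\|G(p)-G(p')\|_\infty\le C_1JK\,d_{\rm TV}(p,p')$.*
3. *The function $x\mapsto c(x)G(p)(x)$ is computed by a fixed measurable rule from $p$, the labels on the support of $p$, and the entries $B(x,x')$ with $x'$ in that support.*

We first deduce the theorem, and then prove the lemma.

**Parameters.** Set
$$\alpha=\frac{\min\{1,\lambda\}}{C_1},\quad \Lambda=\max\{1,\lambda\},\quad \theta=\frac{2\gamma}{\alpha},\quad K=\min\left\{\Lambda,\frac1{\theta\log(3/\theta)}\right\},\quad J=\left\lfloor\frac\Lambda K\right\rfloor.$$
For $C$ large, $\theta=2C_1\max\{\gamma,1/\kappa\}\le1/100$. Hence $1\le K\le1/\theta$, the conditions of Lemma 9 on $K$ and $\theta$ hold, and $\rho\le1/100$.

The learner $W(p)=\alpha\,c\cdot G(p)$ takes values in $[-1,1]$ and has edge $\gamma$. It is $\lambda$-stable, because $\alpha C_1JK\le\alpha C_1\Lambda=\lambda$.

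We have $\Lambda/\theta=\kappa/(2C_1)$. If $K<\Lambda$, then $\lambda>1$ and $\theta=2C_1\gamma$. In either case $K/\theta\gtrsim\tau'$, and so
$$\frac J{\rho^2}\ge\frac12\cdot\frac\Lambda\theta\cdot\frac K\theta\gtrsim\kappa\tau'.\tag{3}$$

Fix a booster with $\mathcal E_{\rm opt}\le\varepsilon$, and write $\Delta=\mathcal E_{\rm stab}$. We may assume $\Delta\le1/4$ and $\varepsilon\le2^{-10}$. With the convention $1/0=\infty$, let
$$r=\min\left\{\left\lfloor\frac1{4\Delta}\right\rfloor,\lceil8\varepsilon n\rceil\right\},\qquad N=\left\lceil\frac{8\varepsilon n}{r}\right\rceil.$$
Then $r\Delta\le1/4$ and $8\varepsilon n\le rN\le n/2$. For the last inequality, note that $rN=1$ if $8\varepsilon n\le1$, and $rN\le24\varepsilon n$ otherwise.

**Two random instances.** Let $\mathcal X$ consist of $J$ blocks of $n+1$ points each. Put $L=N+n-rN$, and draw distinct points $x_0,\dots,x_L$ uniformly at random.

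For $\sigma\in\{\pm1\}$, define the experiment $\mathbb P_\sigma$ as follows. Label $x_1,\dots,x_N$ by $-1$, label $x_0$ by $\sigma$, and label all other points by $+1$. The sample $S$ contains $r$ copies of each of $x_1,\dots,x_N$ and one copy of each of $x_{N+1},\dots,x_L$.

Within each block, let $A$ be antisymmetric, with independent entries of density $f$ above the diagonal. Multiply $A(x,x')$ by $1-4\rho$ whenever both labels are $-1$. Set
$$M(x,x')=A(x,x')+\rho\big(1+c(x)-c(x')\big).$$
This matrix satisfies the hypotheses of Lemma 9, and we use the resulting learner $W$.

**The booster reveals $\sigma$.** Let $\pi$ be the probability, over its own randomness, that the booster run on $S$ predicts $-1$ at $x_0$.

Under $\mathbb P_-$, form $S'$ by replacing all $r$ copies of a uniformly chosen negative sample point by $x_0$. The points $x_0,\dots,x_N$ are exchangeable, so
$$\mathbb E_-\,e(S';x_0)\le\frac{\varepsilon n}{rN}\le\frac18.$$
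Applying stability $r$ times gives $1-\pi\le e(S';x_0)+1/4$. Markov's inequality then yields $\mathbb P_-(\pi>1/2)\ge1/2$.

Under $\mathbb P_+$, replace a uniformly chosen positive sample point by $x_0$. In the same way, $\mathbb E_+\,e(S';x_0)\le2\varepsilon$ and $\pi\le e(S';x_0)+1/4$. Hence $\mathbb P_+(\pi>1/2)\le8\varepsilon$.

By property 3, $\pi$ is a function of the points $x_0,\dots,x_L$ and the columns $B(\cdot,x_i)$ for $1\le i\le L$. Let $Q_\sigma$ be the law of these data. The data processing inequality gives
$$\mathrm{KL}(Q_-\|Q_+)\ge\frac12\log\frac1{8\varepsilon}-\log2\ge\frac14\log\frac1\varepsilon.\tag{4}$$

**The columns hide $\sigma$.** Condition on the points. The entries $B(x_0,x_i)$ are independent of each other and of the remaining data. The law of the remaining data does not depend on $\sigma$.

Let $a$ have density $f$. If $c(x_i)=+1$, then $B(x_0,x_i)$ is distributed as $a+\rho$ for both values of $\sigma$. If $c(x_i)=-1$, it is distributed as $a+3\rho$ under $\mathbb P_+$, and as $(1-4\rho)a-\rho$ under $\mathbb P_-$. These two laws have densities $\frac32u^2$ and $\frac32k^2w^2$, where
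$$u(b)=(1-|b-3\rho|)_+,\qquad w(b)=(1-4\rho-|b+\rho|)_+,\qquad k=(1-4\rho)^{-3/2}.$$
We have $w\le u\le w+8\rho$ and $1\le k\le1+8\rho$. Thus $|kw-u|\le8\rho$ and $kw+u\le2.08\,u$. Bounding KL divergence by $\chi^2$ divergence, each such entry contributes at most
$$\frac32\int_{u>0}\frac{(k^2w^2-u^2)^2}{u^2}\,db\le\frac32\cdot2\cdot(8\rho)^2(2.08)^2\le900\rho^2.$$
In expectation, at most $N/J$ of the points $x_1,\dots,x_N$ share a block with $x_0$. So $\mathrm{KL}(Q_-\|Q_+)\le900\rho^2N/J$, and (4) gives
$$N\ge\frac{J\log(1/\varepsilon)}{3600\rho^2}>2.\tag{5}$$

Since $N>2$, we have $r<8\varepsilon n$. Therefore $r=\lfloor1/(4\Delta)\rfloor\ge1/(8\Delta)$, and
$$N\le\frac{16\varepsilon n}{r}\le128\,\varepsilon n\Delta.$$
Combining this with (3) and (5) gives $\Delta\gtrsim\kappa\tau'\log(1/\varepsilon)/(\varepsilon n)$. $\square$

**Proof of Lemma 9.** We first treat a single block, for which we obtain edge $\theta$. Write $[a]_s^t$ for $a$ clipped to $[s,t]$, and let $v=KMp$. For every nonnegative vector $\mu$, the hypothesis on $M$ gives
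$$\langle p,v\rangle=\theta,\qquad \langle p,-KM\mu\rangle=\langle\mu,v-2\theta\rangle.\tag{6}$$
Primes denote quantities computed from a second distribution $p'$. With $D=\|p-p'\|_1$, we have $\|v-v'\|_\infty\le2KD$.

*A switch between two cases.* Let
$$\psi(p)=\min_{s\ge0}\Big\{s+K\big\langle p,([v]_0^4-s)_+\big\rangle\Big\}.$$
This is the conditional value-at-risk formula of Rockafellar and Uryasev (2000). Shifting $s$ by $\|v-v'\|_\infty$ shows that $|\psi(p)-\psi(p')|\le6KD$. Moreover,
$$\psi(p)<3\ \Longrightarrow\ p(v\ge3)\le\frac1K,\qquad\qquad \psi(p)>2\ \Longrightarrow\ p(v\ge1)\ge\frac1{3K}.\tag{7}$$
For the first implication, a minimizer $s$ is less than $3$ and satisfies $K(3-s)\,p(v\ge3)<3-s$. For the second, take $s=1$.

*The case $\psi<3$.* Let $\varphi(a)=[a-3]_0^1$ and $\mu(x)=p(x)\varphi(v(x))$. Define
$$G_1(p)=[v]_{-4}^4-KM\mu.$$
By (7), $\|\mu\|_1\le1/K$, so $\|G_1(p)\|_\infty\le6$. For every real $a$,
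$$[a]_{-4}^4+\varphi(a)(a-2\theta)\ge a.$$
Hence (6) gives $\langle p,G_1(p)\rangle\ge\theta$.

Suppose also that $\psi(p')<3$. By (7), the set on which $\varphi(v)\ne\varphi(v')$ has mass at most $2/K$ under $\min\{p,p'\}$. Therefore
$$\|\mu-\mu'\|_1\le D+\frac2K\cdot2KD=5D.$$
So $G_1$ is $O(K)$-Lipschitz on $\{\psi<3\}$.

*The case $\psi>2$.* Let
$$\beta=2\log(3K),\qquad \omega=e^{\beta(\min\{v,1\}-1)},\qquad Z=\langle p,\omega\rangle,\qquad q=\frac{p\,\omega}Z.$$
Define $G_2(p)=-4\theta KMq$, so that $\|G_2(p)\|_\infty\le8$. By (7), $Z\ge1/(3K)$. Since
$$0\le\mathrm{KL}(q\|p)=\beta\langle q,\min\{v,1\}-1\rangle-\log Z,$$
we get $\langle q,v\rangle\ge1/2$. By (6), $\langle p,G_2(p)\rangle\ge4\theta(\frac12-2\theta)\ge\theta$.

Suppose also that $\psi(p')>2$. Pointwise,
$$|p\omega-p'\omega'|\le|p-p'|+(p\omega+p'\omega')\,\beta\|v-v'\|_\infty.$$
It follows that
$$\|q-q'\|_1\le\frac{2\|p\omega-p'\omega'\|_1}{\max\{Z,Z'\}}\le(6+8\beta)KD.$$
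Since $\theta K\beta\le2$, the map $G_2$ is $O(K)$-Lipschitz on $\{\psi>2\}$.

*Combining the cases.* Let $\chi=[3-\psi]_0^1$ and $G=\chi G_1+(1-\chi)G_2$. Each coefficient is $O(K)$-Lipschitz, and vanishes outside the set on which the corresponding map was shown to be bounded and $O(K)$-Lipschitz. So $G$ is $O(K)$-Lipschitz everywhere. It is bounded by $8$ and has edge at least $\theta$.

For property 3, note that $\psi$, $\mu$ and $q$ depend on $v$ only through its values on the support of $p$. There $v=c\cdot KBp$ is known. Since clipping to $[-4,4]$ is odd,
$$c\cdot G_1=[KBp]_{-4}^4-KB\mu,\qquad c\cdot G_2=-4\theta KBq.$$
Both expressions involve only columns in the support of $p$.

*Several blocks.* Let $p_j$ be the restriction of $p$ to block $j$, and let $a_j$ be its mass. Let $G^{(j)}$ be the map just constructed for that block. On block $j$, define
$$G(p)=\min\{1,2Ja_j\}\,G^{(j)}(p_j/a_j),$$
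with value zero if $a_j=0$. The blocks with $a_j<1/(2J)$ have total mass less than $1/2$, so the edge is at least $\theta/2$. The Lipschitz constant is $O(JK)$, because
$$\left\|\frac{p_j}{a_j}-\frac{p_j'}{a_j'}\right\|_1\le\frac{2D}{\max\{a_j,a_j'\}}.$$
Boundedness and property 3 are preserved. $\square$

### A.2 Proof of Corollary 4

Let $x=s/(\kappa\tau')\ge2$, and take any $\varepsilon>\mathcal E_{\rm opt}$. If $\varepsilon>\min\{1/C,x^{-1/2}\}$, then $\varepsilon\gtrsim(\log x)/x$.

Otherwise Theorem 3 applies. Since $s/n<1/C$, it gives
$$\varepsilon\ge\frac{\log(1/\varepsilon)}{Cx}\ge\frac{\log x}{2Cx}.$$
Now let $\varepsilon$ decrease to $\mathcal E_{\rm opt}$. $\square$

### A.3 Proof of Proposition 5

Suppose that $\mathcal C_W$ shatters $x_1,\dots,x_d$. Give these points independent uniform labels $y_i$, and let $h$ be the output of $W$ on their empirical distribution. Flipping $y_i$ changes $h(x_i)$ by at most $\lambda/d$, so $\mathbb E[y_ih(x_i)]\le\lambda/(2d)$. Averaging over $i$ gives $\gamma\le\lambda/(2d)$, that is, $d\le\kappa/2$.

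For a class of VC dimension $d$, the one-inclusion predictor has expected error at most $d/(N+1)$ after $N$ i.i.d. examples labeled by a member of the class (Haussler et al., 1994). Apply it to $N=\lfloor\kappa/(2\varepsilon)\rfloor$ uniform draws from $S$. The expected training error is at most $\varepsilon$. A given position of $S$ is drawn with probability at most $N/n$, and this bounds the stability. $\square$

## Appendix B. Stability and Convergence Bounds for Boosting Algorithms

### B.1 Proof of Theorem 6

**Stability.** Let $S$ and $S'$ differ at position $k$. As long as the two runs have produced the same hypotheses, their vectors $u$ differ only in coordinate $k$. By (2), one of the two weight vectors then dominates the other on all remaining coordinates. The two distributions on $\mathcal Z$ therefore share mass at least $1-1/(\delta n)$.

Couple the $2mT$ draws one at a time. The runs coincide except with probability at most $2mT/(\delta n)\le6\kappa T/(\delta n)$.

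**A potential.** Let $\mathcal P$ be the set of probability vectors with entries at most $1/(\delta n)$, and define
$$\Phi(u)=\min_{q\in\mathcal P}\big\{\langle q,u\rangle+\mathrm{KL}(q\|\mathrm{unif})\big\}.$$
The minimizer is $p(u)$, and $\Phi(0)=0$. First-order optimality gives
$$\langle q,u\rangle+\mathrm{KL}(q\|\mathrm{unif})\ge\Phi(u)+\mathrm{KL}(q\|p(u))\qquad\text{for all }q\in\mathcal P.\tag{8}$$
When $u$ is replaced by $u'$, the normalizer $b$ in (2) moves by at most $\|u-u'\|_\infty$. Hence
$$p(u')_i\le e^{2\|u-u'\|_\infty}\,p(u)_i.\tag{9}$$

Write $u_t=(y_iF_t(x_i))_{i\le n}$.

**Lemma 10.** *Conditionally on the first $t$ rounds,*
$$\mathbb E\,e^{-(\Phi(u_{t+1})-\Phi(u_t))}\le e^{-\eta\gamma/4}=e^{-1/(256\tau)}.$$

Suppose that a fraction $\epsilon\ge\delta$ of the coordinates of $u_T$ are nonpositive. The uniform distribution on them lies in $\mathcal P$, so $\Phi(u_T)\le\log(1/\epsilon)$. The training error is therefore always at most $\delta+e^{-\Phi(u_T)}$. Taking expectations and applying Lemma 10 to each round proves the theorem. $\square$

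**Proof of Lemma 10.** For weights $p$, let $\bar g(p)$ be the expectation of the margin vector $(y_ih(x_i))_{i\le n}$, where $h$ is the output of $W$ on $m$ draws from $p$. Put $\sigma^2=\min\{1,\lambda\gamma\}$ and $r=\min\{2,\lambda\}$. Then
$$\eta\sigma^2=\gamma/64,\qquad \eta r\le1/32.$$
We use four facts.

- Exchanging one draw with a fresh one gives $\langle p,\bar g(p)\rangle\ge\gamma-\lambda/m\ge\gamma/2$.
- Coupling the draws gives $\|\bar g(p)-\bar g(q)\|_\infty\le\lambda\,d_{\rm TV}(p,q)$.
- By the Efron–Stein inequality, each coordinate of the margin vector has variance at most $\min\{1,\lambda^2/(2m)\}\le\sigma^2$.
- Any two outputs of $W$, or averages of outputs, are within $r$ of each other in the supremum norm.

Write $u=u_t$, and let $\tilde g$ and $g$ be the margin vectors of $\tilde h_t$ and $h_t$. Set
$$p_0=p(u),\qquad p_1=p(u+\eta\tilde g),\qquad p_2=p(u+\eta g),$$
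and let $a_1=\sqrt{\mathrm{KL}(p_1\|p_0)}$ and $a_2=\sqrt{\mathrm{KL}(p_2\|p_1)}$. Apply (8) at $u+\eta\tilde g$ with $q=p_2$, and then at $u$ with $q=p_1$. This gives
$$\Phi(u+\eta g)-\Phi(u)\ge\eta\langle p_1,g\rangle+\eta\langle p_2-p_1,g-\tilde g\rangle+a_1^2+a_2^2.\tag{10}$$
Decompose $\tilde g=\bar g(p_0)+\tilde\xi$ and $g=\bar g(p_1)+\xi$.

*The mean part.* Let $D=\|\bar g(p_1)-\bar g(p_0)\|_\infty$. Pinsker's inequality gives $D\le\min\{2,\lambda a_1\}$ and
$$\eta\,|\langle p_2-p_1,\bar g(p_1)-\bar g(p_0)\rangle|\le\sqrt2\,\eta a_2D\le\frac{a_2^2}2+\eta^2D^2\le\frac{a_2^2}2+a_1^2+4\eta^2\sigma^2.$$
The last step uses $\eta\lambda\le1$ when $\lambda\gamma\le1$, and $\sigma=1$ otherwise.

*The noise part.* The vector $\bar p=p(u+\eta\bar g(p_0))$ is determined by the first $t$ rounds. By (9), $p_1,p_2\le\frac32\bar p$. Let $V=\sum_i\bar p_i(\xi_i-\tilde\xi_i)^2$. The Cauchy–Schwarz inequality and the bound $\|\sqrt{p_2}-\sqrt{p_1}\|_2\le a_2$ give
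$$\eta\,|\langle p_2-p_1,\xi-\tilde\xi\rangle|\le\eta a_2\sqrt{6V}\le\frac{a_2^2}2+3\eta^2V.$$

Substituting both estimates into (10), we obtain
$$\Phi(u+\eta g)-\Phi(u)\ge\frac{\eta\gamma}2-4\eta^2\sigma^2-Y,\qquad Y=3\eta^2V-\eta\langle p_1,\xi\rangle.$$
Given $\tilde g$, the vector $\xi$ has mean zero. Hence $\mathbb EV\le2\sigma^2$, $\mathbb E\langle p_1,\xi\rangle=0$ and $\mathbb E\langle p_1,\xi\rangle^2\le\sigma^2$. Since also $V\le4r^2$, we have $|Y|\le1$ and
$$\mathbb EY\le6\eta^2\sigma^2,\qquad \mathbb EY^2\le(2+144\eta^2r^2)\,\eta^2\sigma^2\le3\eta^2\sigma^2.$$
Using $e^Y\le1+Y+Y^2$, the expectation in the lemma is at most
$$\exp\left(-\frac{\eta\gamma}2+13\eta^2\sigma^2\right)\le e^{-\eta\gamma/4}.\qquad\square$$

### B.2 Proof of Theorem 7

Set
$$\beta=4\log\kappa,\qquad \sigma^2=\min\left\{\frac14,\frac{\lambda\gamma}{16\beta}\right\},\qquad s=\frac{\sigma^2}{\gamma^2},\qquad R=\left\lfloor\frac{s\log(1/\varepsilon)}{432}\right\rfloor.$$
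Thus $s=\min\{1/(4\gamma^2),\,\kappa/(64\log\kappa)\}$. For $C$ large, $s$ exceeds any prescribed constant. In particular, $3\gamma\le\sigma$ and $8\log(1/\varepsilon)\le R\le\kappa^2$. It suffices to derive a contradiction from $T\le R/4$.

**The weak learner.** Let $\mathcal X$ have $n+1$ points with independent uniform labels. For $j\le R$, let
$$h_j(x)=c(x)\big(3\gamma+\sigma A_j(x)\big),$$
where the $A_j(x)$ are independent with density $f$. Let $h_{R+1}=3\gamma c$. All these functions are bounded by $2\sigma\le1$. Define
$$e_j(p)=\langle p,c\,h_j\rangle,\qquad \chi_j=\min\{1,e^{\beta(e_j/\gamma-3)}\},\qquad \alpha_j=\chi_j\prod_{i<j}(1-\chi_i).$$
Since $\chi_{R+1}=1$, the weights $\alpha_j$ sum to one. Let $W(p)=\sum_j\alpha_jh_j$.

The indices with $e_j<2\gamma$ have total weight at most $Re^{-\beta}\le\kappa^{-2}$. Since $\sigma\le\gamma\sqrt\kappa$, the edge of $W$ is at least $2\gamma-3\sigma\kappa^{-2}\ge\gamma$.

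Along the segment from $p$ to $q$, almost everywhere,
$$|\dot\chi_j|\le\chi_j\cdot\frac{4\beta\sigma}{\gamma}\,d_{\rm TV}(p,q).$$
The derivative of $W$ with respect to $\chi_j$ has supremum norm at most $4\sigma\prod_{i<j}(1-\chi_i)$. Summing over $j$ shows that $W$ is stable with constant $16\beta\sigma^2/\gamma\le\lambda$.

**Few calls reveal few hypotheses.** List $\mathcal X$ in a uniformly random order $x_0,\dots,x_n$, and let $S$ consist of $x_1,\dots,x_n$ with their labels.

The answer $W(p)$ involves the list $h_1,h_2,\dots$ only up to the first index with $e_j(p)\ge3\gamma$. Reveal the list in order, as the calls require. Each newly revealed hypothesis satisfies $e_j(p)\ge3\gamma$ for the current call with conditional probability at least $1/2$, because $f$ is symmetric.

Say that the run *overflows* if it needs $h_{R+1}$. This requires fewer than $T\le R/4$ successes in $R$ trials. By Hoeffding's inequality, its probability is at most $e^{-R/8}\le\varepsilon$.

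**A test for $c(x_0)$.** Let $\pi$ be the probability, over the booster's randomness, that the run does not overflow and predicts $-1$ at $x_0$. This is a function of $S$, $x_0$ and $h_1,\dots,h_R$. Guess that $c(x_0)=-1$ exactly when $\pi>1/2$.

Form $S'$ by replacing a uniformly chosen example of $S$ by $(x_0,c(x_0))$. Exchangeability gives $\mathbb E\,e(S';x_0)\le\varepsilon$. By Markov's inequality, except with probability $16\varepsilon$, both $e(S';x_0)$ and the conditional probability of overflow are less than $1/8$. Stability then gives $e(S;x_0)<3/8$, and the guess is correct.

On the other hand, the only data that depend on $c(x_0)$ are the values $h_j(x_0)/\sigma$ for $j\le R$. These are independent with density $f$ shifted by $\pm3/\sqrt s$. Since $\int((\sqrt f)')^2=3$, the two shifted densities have Hellinger affinity at least
$$1-\frac12\cdot3\cdot\frac{36}s\ge e^{-108/s}.$$
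By Le Cam's inequality, every test errs with probability at least one quarter of the squared affinity of the product laws. This is at least
$$\tfrac14e^{-216R/s}\ge\tfrac14\sqrt\varepsilon.$$
For $\varepsilon<2^{-12}$ it exceeds $16\varepsilon$, a contradiction. $\square$

### B.3 Proof of Theorem 8

The weak learner writes a codeword of the sample into the weights, at first with amplitude of order $1/n$. AdaBoost amplifies it until different samples are far enough apart for a stable learner to memorize each one.

Let $k=\tau/C_2$, where $C_2\ge2$ is a universal constant chosen below. By taking $C\ge640\,C_2$, we have $\log n\le k/640$, and in particular $k\ge40$.

Let $\mathcal X=\{x_0\}\cup\mathcal X_1$ with $|\mathcal X_1|=n^3$. Put mass $1/2$ on $x_0$, and spread the rest uniformly over $\mathcal X_1$. The labeling $c$ is arbitrary.

Call $U\subset\mathcal X_1$ *admissible* if $n/3\le|U|\le2n/3$. With probability at least $1-1/(8n)-2e^{-n/18}\ge1-1/n$, the sample points in $\mathcal X_1$ are distinct and form an admissible set.

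**A code.** We split every admissible $U$ into parts $U^+$ and $U^-$ so that two conditions hold.

- Each part has at least $n/8$ points.
- If $0<|U\triangle U'|\le n/k$, then each part of $U$ meets each part of $U'$ in at least $n/40$ points.

Process the sets in any order, and try a uniformly random split of the current set $U$. There are at most $(n^3+1)^{n/k}\le e^{n/160}$ earlier sets $U'$ with $|U\triangle U'|\le n/k$. Each part of such a set has at least $n/8-n/40=n/10$ points in $U$. By Hoeffding's inequality, the split fails with probability at most
$$2e^{-n/96}+4e^{n/160}e^{-n/80}<1.$$
So a valid split always exists.

**The weak learner.** Let $\mathcal Q$ be the set of distributions $p$ described by an admissible $U$ and two numbers $w\in[1/6,2/3]$ and $a\in[0,(2-1/n)/k]$. Such a $p$ has mass $w$ at $x_0$ and mass $1-w$ on $U$. It is constant on each part of $U$, and a point of $U^-$ has $e^a$ times the mass of a point of $U^+$. Every point of $U$ has mass at least $1/(3n)$.

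For $p\in\mathcal Q$, put $s=1/n+ka\in(0,2]$, and define margins on $\mathcal X_1$ by
$$g(x)=\gamma\cdot\begin{cases}\min\{2s,2\}-1,&x\in U^+,\\ s-1,&x\in U^-,\\ -1,&x\in\mathcal X_1\setminus U.\end{cases}$$
At the remaining point, set
$$g(x_0)=\gamma+\frac1w\sum_{x\in\mathcal X_1}p(x)\big(\gamma-g(x)\big).\tag{11}$$
Then $\langle p,g\rangle=\gamma$, and $\gamma\le g(x_0)\le\gamma+5\gamma(2-s)\le11\gamma$.

We claim that $\|g-g'\|_\infty\lesssim\gamma k\|p-p'\|_1$ for $p,p'\in\mathcal Q$. By (11), it suffices to check the coordinates in $\mathcal X_1$.

Suppose that $U=U'$. Then $|g-g'|\le2\gamma k|a-a'|$. The number $a$ equals $\log(p(U^-)/p(U^+))$ plus a constant that depends only on $U$. Both masses are at least $1/24$, so $|a-a'|\lesssim\|p-p'\|_1$.

Suppose that $U\ne U'$. Then
$$|g-g'|\le\frac{2\gamma}n+2\gamma k\max\{a,a'\},\qquad \|p-p'\|_1\ge\frac{|U\triangle U'|}{3n}\ge\frac1{3n}.$$
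It remains to show that $\|p-p'\|_1\gtrsim\max\{a,a'\}$. If $|U\triangle U'|>n/k$, this follows from $a,a'\le2/k$. Otherwise, match at least $n/40$ points of $U^-\cap U'^+$ with distinct points of $U^+\cap U'^+$. Within each pair, the values of $p'$ agree and the values of $p$ differ by at least $a/(3n)$. So $\|p-p'\|_1\ge a/120$, and the same holds for $a'$ by symmetry. This proves the claim.

Extend each coordinate of $g$ to all distributions with the same Lipschitz constant, by McShane's theorem, and clip it to $[-11\gamma,11\gamma]$. Call the result $g_0$, and define
$$W(p)=c\cdot\Big(g_0(p)+\big(\gamma-\langle p,g_0(p)\rangle\big)_+\Big).$$
This learner has edge $\gamma$, is bounded by $23\gamma\le1$, and equals $c\cdot g$ on $\mathcal Q$. It is $O(\gamma k)$-stable, with an implied constant that does not depend on $C_2$. Since $\gamma\tau\le\lambda$, it is $\lambda$-stable for $C_2$ large enough.

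**The run of AdaBoost.** The initial weights lie in $\mathcal Q$, with $a=0$ and $w\in[1/3,2/3]$. We show by induction that the weights stay in $\mathcal Q$.

While they do, the edge is exactly $\gamma$, so the step size is $\alpha=\nu\operatorname{artanh}\gamma\le2\gamma$. The update of the weights gives
$$s_{t+1}=s_t+\zeta\min\{s_t,2-s_t\},\qquad s_0=\frac1n,\qquad \zeta=\alpha\gamma k\le1.$$
Thus $s_t$ stays in $(0,2]$. It reaches $1$ within $1+2\zeta^{-1}\log n$ rounds. After that, $2-s_t$ shrinks by the factor $1-\zeta$ in each round. Consequently
$$\sum_t(2-s_t)\le\frac{7\log n}{\zeta}.$$

The margin at $x_0$ is at least every margin on $U$, and exceeds each of them by at most $6\gamma(2-s_t)$. So $\log(w/(1-w))$ never increases, and its total decrease is at most
$$6\alpha\gamma\cdot\frac{7\log n}\zeta=\frac{42\log n}k<\log\frac52.$$
The odds $w/(1-w)$ start at $1/2$ or more, so they stay above $1/5$. Hence $w$ remains in $[1/6,2/3]$, which completes the induction.

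Every hypothesis that AdaBoost receives therefore has margin $-\gamma$ on $\mathcal X_1\setminus U$. For every $T\ge1$, the vote misclassifies this whole set, whose probability is at least $\frac12(1-n^{-2})$. $\square$
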